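# RECONCILING CONVEXITY AND THE LINEAR INDEPENDENCE KINK QUALIFICATION AT POLYNOMIAL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear independence kink qualification (LIKQ) can be enforced by perturbing an abs-normal form, but the perturbation may destroy convexity and subdifferential regularity. We show that an approximating form of polynomially larger size avoids this conflict. Let $f$ be a normalized convex Lipschitz function on a box in $\mathbb R^n$ that a Boolean circuit of size $T$ evaluates to a sufficient, polynomial number of bits. We construct an abs-linear form with $T\cdot\mathrm{poly}(n,\log(1/\varepsilon))$ switching variables that is $\varepsilon$-close to $f$ on the box, satisfies LIKQ everywhere, and is convex on $\mathbb R^n$. It remains convex under all sufficiently small changes of its coefficients. The construction is randomized and takes polynomial time. Its main ingredient is a convex polyhedral approximation of $f$ in which only $O(n^2\log(n/\varepsilon))$ pieces matter near any point of the box, and these can be listed from function values in polynomial time. The resulting forms can be smoothed kink by kink without losing convexity. They can also be exponentially smaller than every input convex neural network of the same accuracy.

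**Key words.** abs-normal form, linear independence kink qualification, convexity, subdifferential regularity, polyhedral approximation, extension complexity

**AMS subject classifications.** 49J52, 52A41, 68Q25, 90C56

## 1. Introduction and motivation

Piecewise linear functions given by evaluation programs can be written in *abs-linear form*

$$z=c+Zx+L|z|,\qquad \varphi(x)=d+a^\top x+b^\top|z|. \tag{1}$$

Here $x\in\mathbb R^n$, the vector $z\in\mathbb R^s$ collects the switching variables, and $L$ is strictly lower triangular [11]. Equivalently, (1) is a ReLU network with skip connections. Much of the constructive theory for such functions and their nonlinear counterparts assumes LIKQ. Under this qualification, first-order minimality can be tested in polynomial time [12], and Walther and Griewank [18] characterized first-order convexity and subdifferential regularity by explicit inequalities.

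LIKQ is a generic property [3, 11]. However, as is stressed in [18], a perturbation that establishes it may change the structure of the problem. This is the motivation given there for a weaker qualification. Convexity is a case in point. A program may be convex only because some of its kinks cancel, and then every nearby program satisfying LIKQ can be nonconvex; see Example 2.3. On the other hand, the example of Hiriart-Urruty and Lemaréchal discussed in [18] shows that rewriting a program may help. This raises the question of whether convexity and LIKQ can always be had together, and at what price.

Some approximation is unavoidable, since under LIKQ at most $2^n$ affine pieces meet at a point. The obvious approximation, a maximum of generically shifted tangent planes, needs on the order of $\varepsilon^{-n/2}$ pieces already for $\|x\|^2$. Ben-Tal and Nemirovski [5] achieved size $O(n\log(1/\varepsilon))$ for the Euclidean norm by using its symmetries. Input convex neural networks (ICNNs) [1] guarantee convexity through the signs of their weights, but they are subject to the lower bounds for linear extended formulations [14]. Convex networks outside this class are studied in [10]. Recently, Black, Hertrich, Kober, and Loho [6] proved that a difference of two linear programs can be exponentially smaller than a single one; see also [20]. Such a difference has no built-in reason to stay convex when its two parts are perturbed. Finally, ReLU networks can simulate Boolean circuits and thus approximate efficiently computable functions [17], but this simulation does not preserve convexity.

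Our main result is that the price is polynomial for every convex function that can be evaluated efficiently. Throughout, $X=[-1,1]^n$, $\|\cdot\|$ is the Euclidean norm, and logarithms are to base two. We call $f:X\to\mathbb R$ *normalized* if it is $1$-Lipschitz and $|f(0)|\le1$. Other boxes and Lipschitz constants are handled by scaling and enter the bounds only through their logarithms.

**THEOREM 1.1.** *There is a polynomial $\pi$ with the following property. Let $0<\varepsilon\le\frac12$ and $\omega=\pi(n,\lceil\log(1/\varepsilon)\rceil)$, and let $f:X\to\mathbb R$ be convex and normalized. Suppose that a Boolean circuit with $T\ge1$ gates returns $f(x)$ up to an error $2^{-\omega}$ for every rational $x\in X$ of encoding length at most $\omega$. Then there is a rational abs-linear form with at most $\omega T$ switching variables such that*

(i) *$|\varphi(x)-f(x)|\le\varepsilon$ for all $x\in X$;*

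(ii) *LIKQ holds at every point of $\mathbb R^n$;*

(iii) *for some $\delta>0$, every form (1) whose coefficients differ from those of $\varphi$ by at most $\delta$ defines a convex function on $\mathbb R^n$.*

*The encoding length of the form and $\log(1/\delta)$ are polynomial in $\omega T$. Given the circuit, a randomized algorithm computes such a form in time polynomial in $\omega T$, with failure probability at most $\varepsilon$.*

In (iii), zero coefficients may be perturbed too, as long as $L$ stays strictly lower triangular. The theorem applies to every convex function given by a rational abs-linear form, however degenerate. It also applies to functions that are not piecewise smooth, such as the largest eigenvalue of a symmetric matrix. In this generality we are not aware of an earlier polynomial-size convex approximation, even without (ii) and without the stability in (iii).

Figure 1 places the result among the sufficient conditions for convexity. The multipliers $\lambda(\sigma)$ and the sign condition are defined in section 2.

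$$\text{ICNN}\ \Longrightarrow\ \lambda(\sigma)\ge0\text{ for all }\sigma\ \Longrightarrow\ \text{sign condition}\ \Longrightarrow\ \text{convexity}$$

FIG. 1. *Conditions on an abs-linear form. For approximation on a box, the third class can be exponentially more succinct than the second. The fourth is at most polynomially more succinct than the third.*

Section 2 shows that a form satisfying the sign condition can be perturbed so that (ii) and (iii) hold. Section 3 contains the central step, a locally sparse polyhedral approximation of an arbitrary convex function. In section 4 we turn this approximation into an abs-linear form and prove Theorem 1.1. Section 5 draws consequences for regularity, smoothing, and complexity, and section 6 gives a summary and open questions.

## 2. Stable convexity of abs-linear forms

**Signatures and multipliers.** For a signature vector $\sigma$ we write $\Sigma=\operatorname{diag}(\sigma)$. The form (1) satisfies LIKQ at $x$ if, for $\sigma=\operatorname{sgn}z(x)$, the rows of $(I-L\Sigma)^{-1}Z$ with $\sigma_i=0$ are linearly independent.

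To control the behavior at infinity, let $z(x,x_0)$ solve $z=cx_0+Zx+L|z|$ for $x_0\ge0$. Thus $z(x)=z(x,1)$. A definite signature $\sigma\in\{-1,1\}^s$ is *compatible* with $(x,x_0)$ if $\Sigma z(x,x_0)\ge0$. This is equivalent to $\Sigma z^\sigma(x,x_0)\ge0$, where

$$z^\sigma(x,x_0)=(I-L\Sigma)^{-1}(cx_0+Zx),$$

and in that case $z=z^\sigma$. Define

$$\lambda(\sigma)^\top=b^\top(I-\Sigma L)^{-1},\qquad\text{i.e.,}\qquad \lambda_j=b_j+\sum_{i>j}\lambda_i\sigma_iL_{ij}, \tag{2}$$

and the affine function $\varphi^\sigma(x)=d+a^\top x+\lambda(\sigma)^\top\Sigma(c+Zx)$. For all $x\in\mathbb R^n$ and $y\in\mathbb R^s$, (2) gives

$$d+a^\top x+b^\top y=\varphi^\sigma(x)+\lambda(\sigma)^\top\big(y-\Sigma(c+Zx+Ly)\big). \tag{3}$$

The choice $y=|z(x)|$ yields

$$\varphi(x)=\varphi^\sigma(x)+\sum_{j=1}^s\lambda_j(\sigma)\big(|z_j(x)|-\sigma_jz_j(x)\big). \tag{4}$$

**DEFINITION 2.1** (sign condition). *A pair $(\sigma,j)$ with $\sigma\in\{-1,1\}^s$ is* critical *if $\sigma$ is compatible with some $(x,x_0)\ne0$, $x_0\ge0$, at which $z_j=0$. The form satisfies the* sign condition *if $\lambda_j(\sigma)\ge0$ for all critical pairs.*

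This is the criterion of [18, Thm. 3.13], imposed at every point and at infinity on the switches that are active there. A related criterion for ReLU networks appears in [10]. We include the short proof of what we need.

**LEMMA 2.2.** *The sign condition implies that $\varphi$ is convex. Conversely, suppose that $\varphi$ is convex and LIKQ holds at $x$. If $\sigma$ is compatible with $(x,1)$ and $z_j(x)=0$, then $\lambda_j(\sigma)\ge0$.*

*Proof.* Let $\sigma$ be compatible with $(x,1)$. Near $x$, the terms in (4) with $z_j(x)\ne0$ vanish, and under the sign condition the others are nonnegative. Hence $\varphi\ge\varphi^\sigma$ near $x$, with equality at $x$. For each $x$ and $v$ it follows that

$$\varphi(x+tv)+\varphi(x-tv)\ge2\varphi(x)\quad\text{for all small }t>0. \tag{5}$$

A continuous function with this property is convex. Indeed, if it exceeded one of its chords, then (5) would fail at the last point of the segment where the excess is maximal.

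For the converse, the gradients $\nabla z_i^\sigma$ of the active switches are linearly independent by [18, Cor. 2.11]. So there is a point $x'$ near $x$ with $z_j(x')=0$ and $\sigma_iz_i(x')>0$ for all $i\ne j$. Near $x'$ the function $z_j$ is affine and nonconstant, and only the $j$th term of the sum in (4) remains. Convexity forces $\lambda_j(\sigma)\ge0$. ∎

*Example 2.3* (perturbation alone fails). Consider

$$\varphi(x)=|x_1+x_2|+|x_1-x_2|-\big||x_1|-|x_2|\big|,$$

with five switching variables, the last being $z_5=|x_1|-|x_2|$. This function equals $|x_1|+|x_2|$ and is convex. In every sufficiently close form, $z_5$ still changes sign and $\lambda_5=b_5$ is still negative. By Lemma 2.2, no such form is convex and satisfies LIKQ everywhere.

**Quantitative bounds.** A pair $(\sigma,j)$ is critical exactly when the margin

$$m(\sigma,j)=\min_{\|(x,x_0)\|_\infty=1,\ x_0\ge0}\ \max\Big\{|z_j^\sigma(x,x_0)|,\ \max_i\big(-\sigma_iz_i^\sigma(x,x_0)\big)\Big\}$$

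vanishes. For a rational form, one can compute a power of two $K\ge1$, with $\log K$ polynomial in the encoding length, such that the following hold for all definite $\sigma$ and all $j$.

(a) Either $m(\sigma,j)=0$ or $m(\sigma,j)\ge1/K$.

(b) As functions of the coefficients, $m(\sigma,j)$, $\lambda_j(\sigma)$, and $\varphi(x)$ for $x\in X$ are $K$-Lipschitz in the maximum norm, within distance one of the given coefficients.

(c) $\|(I-L\Sigma)^{-1}L\|_\infty\le K$.

To see this, note that each entry of $(I-L\Sigma)^{-1}$ and $(I-\Sigma L)^{-1}$ is a signed sum of at most $2^s$ monomials of degree less than $s$ in the entries of $L$. This gives (c), and also (b), since $\varphi$ is a continuous selection of the $\varphi^\sigma$. For (a), the margin is the least optimal value of $2n+1$ linear programs of polynomial encoding length.

**PROPOSITION 2.4** (stabilization). *Let a rational form satisfy the sign condition, and let $0<\tau\le1$. By changing only $b$ and $c$, one can compute a form that differs from it by at most $\tau$ on $X$ and satisfies LIKQ everywhere. Moreover, for some $\delta>0$, all forms within distance $\delta$ of the new one satisfy the sign condition with strict inequalities. The running time and $\log(1/\delta)$ are polynomial in the encoding length and $\log(1/\tau)$.*

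*Proof.* Choose a power of two $w\ge4s\max(1,\max_{i,j}|L_{ij}|)$ and put $\beta_j=w^{-j}$. Backward induction in (2) shows that the multipliers obtained with $\beta$ in place of $b$ lie in $[\beta_j/2,2\beta_j]$ for every $\sigma$.

Let $t$ be the largest power of two not exceeding $\tau/(4K^2)$, and replace $b$ by $b+t\beta$. Since $\lambda$ is linear in $b$, every critical pair now satisfies $\lambda_j(\sigma)\ge t\beta_s/2$. Set $\delta=t\beta_s/(8K)$.

Consider any form within distance $2\delta$ of this modified form. It is within distance $2t$ of the original one. By (a) and (b), it has no new critical pairs, and its values on $X$ differ from the original ones by at most $2tK\le\tau$. Its critical pairs satisfy

$$\lambda_j(\sigma)\ge t\beta_s/2-2\delta K>0.$$

It remains to establish LIKQ by moving $c$ by at most $\delta$. Put $c(r)=c+(r,r^2,\dots,r^s)^\top$. Let $\sigma\in\{-1,0,1\}^s$ be such that the rows of $(I-L\Sigma)^{-1}Z$ with $\sigma_i=0$ are linearly dependent. By Cramer's rule there is a dependency vector $v\ne0$ of polynomial encoding length that is supported on these rows. If some $x$ has signature $\sigma$ for the offset $c(r)$, then

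$$0=v^\top z(x)=v^\top(I-L\Sigma)^{-1}c(r).$$

The right-hand side is a nonzero polynomial in $r$ whose coefficients have polynomial encoding length. By Cauchy's bound, its nonzero roots have modulus at least $2^{-\mathrm{poly}}$, uniformly in $\sigma$. Any positive $r\le\delta$ below this bound gives LIKQ everywhere. ∎

It therefore suffices to construct a small form that approximates $f$ and satisfies the sign condition.

## 3. Locally sparse polyhedral approximations

A convex polyhedral approximation generally needs exponentially many pieces. If their slopes are taken from a grid, finding the active piece is an integer program, and $2^n$ pieces may be active at once. We avoid both difficulties by using a much finer grid in each successive coordinate and by perturbing the resulting search tree at random.

Random tie breaking is the idea behind the isolation lemma [15] and the winner gaps of [4]. Here it must hold along the whole search, for all arguments $x$ simultaneously, and with a short random seed.

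**THEOREM 3.1** (local sparsity). *Let $0<\varepsilon\le\frac12$, and let $f:X\to\mathbb R$ be convex, normalized, and given by a deterministic oracle for approximate values. There are an integer $k=O(n^2\log(n/\varepsilon))$ and a power of two $\rho\le\frac14$ with $\log(1/\rho)=O(n\log(n/\varepsilon))$ such that the following holds.*

*Each seed of $\mathrm{poly}(n,\log(1/\varepsilon))$ bits determines a finite family of affine functions $\ell_g$, with dyadic coefficients of polynomial length, whose maximum $\psi$ satisfies $|\psi-f|\le\varepsilon$ on $X$. For all but a fraction $\varepsilon$ of the seeds, a deterministic algorithm does the following for every rational $p\in2X$. Given the seed and $p$, it lists at most $k$ of the $\ell_g$ whose maximum equals $\psi$ on the cube $\|x-p\|_\infty\le\rho$. It runs in oracle time polynomial in $n$, $\log(1/\varepsilon)$, and the length of $p$.*

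*Proof.* We proceed in five steps.

*Step 1: regularization.* Let $\eta$ be the largest power of two not exceeding $\varepsilon/n$, and define

$$H(g)=\max_{y\in X}\Big\{g^\top y-f(y)-\tfrac\eta2\|y\|^2\Big\}+\tfrac\eta2\|g\|^2 .$$

The first summand is the conjugate of an $\eta$-strongly convex function. Hence $H$ is $\eta$-strongly convex, and $\nabla H$ is Lipschitz with constant $1/\eta+\eta\le2/\eta$.

For $0\le i\le n$ and $u\in\mathbb R^i$, let $V_u(x)$ be the maximum of $g^\top x-H(g)$ over all $g\in\mathbb R^n$ whose first $i$ components are $u$. By the minimax theorem,

$$V_u(x)=\min_{y\in X}\Big\{f(y)+\tfrac\eta2\|y\|^2+\sum_{j\le i}\big(u_j(x_j-y_j)-\tfrac\eta2u_j^2\big)+\sum_{j>i}\frac{(x_j-y_j)^2}{2\eta}\Big\}. \tag{6}$$

If $y^*$ is the minimizer, the free components of the maximizing $g$ are $(x_j-y_j^*)/\eta$. For $x\in2X$ they are at most $3/\eta$ in modulus. For the empty prefix, (6) and the Lipschitz continuity of $f$ give

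$$f-\eta/2\le V_\emptyset\le f+n\eta/2\quad\text{on }X. \tag{7}$$

Let $u\in\mathbb R^{i-1}$. By (6), the function $t\mapsto V_{(u,t)}(x)$ is $\eta$-strongly concave. Denote its maximizer by $t^*=t^*(u,x)$. Changing only the $i$th component of the maximizing $g$ and using the Lipschitz constant of $\nabla H$, we obtain

$$V_u(x)-(t-t^*)^2/\eta\le V_{(u,t)}(x)\le V_u(x). \tag{8}$$

*Step 2: the perturbed tree.* Set

$$R=2^{10},\qquad h_i=(\eta/R)^i,\qquad e_i=\eta h_i^2/R\qquad(0\le i\le n).$$

For $i\ge1$ these numbers satisfy

$$Re_i=\eta h_i^2\le h_i^2/\eta=e_{i-1}/R. \tag{9}$$

Let $\Gamma_i=h_i\mathbb Z\cap[-4/\eta,4/\eta]$. The nodes of level $i$ are the elements of $U_i=\Gamma_1\times\dots\times\Gamma_i$, and the parent of $(u,t)$ is $u$.

Each node $u$ other than the root receives a label $\xi_u\in\{0,\dots,R-1\}$. The labels are uniformly distributed, $(k+1)$-wise independent within each level, and independent across levels. The value of $k$ is fixed in Step 4. A seed of polynomial length suffices [19]: encode the nodes of a level as elements of a finite field of characteristic two, evaluate a random polynomial of degree at most $k$, and keep ten bits.

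For $u\in U_i$ put

$$W_u(x)=V_u(x)-\sum_{j=1}^ie_j\,\xi_{(u_1,\dots,u_j)},\qquad M_i(x)=\max_{u\in U_i}W_u(x).$$

Let $x\in2X$. By (8), $W$ does not increase from parent to child. Choosing $t\in\Gamma_i$ within $h_i$ of $t^*$ and using (8) and (9), we get

$$M_{i-1}(x)-2e_{i-1}/R\le M_i(x)\le M_{i-1}(x). \tag{10}$$

In particular, $V_\emptyset-\eta/4\le M_n\le V_\emptyset$ on $2X$. At a leaf $g\in U_n$, the function $W_g$ is affine with gradient $g$.

*Step 3: nearly optimal nodes.* For $x\in2X$ let

$$A_i(x)=\{u\in U_i:\ W_u(x)\ge M_i(x)-e_i\}.$$

We claim that every $(u,t)\in A_i(x)$ satisfies

$$W_u(x)\ge M_{i-1}(x)-e_{i-1}/2\qquad\text{and}\qquad|t-t^*(u,x)|\le3h_i. \tag{11}$$

The first inequality follows from $W_u\ge W_{(u,t)}\ge M_{i-1}-3e_{i-1}/R$.

For the second, let $t_0$ maximize $V_{(u,\cdot)}(x)$ over $\Gamma_i$. Strict concavity gives $|t_0-t^*|\le h_i$. Since $W_{(u,t)}\ge W_{(u,t_0)}-e_i$ and two labels differ by at most $R-1$,

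$$V_{(u,t)}(x)\ge V_{(u,t_0)}(x)-\eta h_i^2.$$

On the other hand, the second differences of $V_{(u,\cdot)}(x)$ on $\Gamma_i$ are at most $-\eta h_i^2$. If $|t-t_0|=rh_i$, it follows that

$$V_{(u,t)}(x)\le V_{(u,t_0)}(x)-\tfrac12r(r-1)\eta h_i^2.$$

Thus $r\le2$, which proves (11).

*Step 4: the sets $A_i$ are small.* Fix $x\in2X$ and $i\ge1$, and condition on the labels of all levels before $i$. This determines $A_{i-1}(x)$. Suppose that it has at most $k$ elements. By (11), $A_i(x)$ lies in a set of at most $7k$ candidates that does not depend on the labels of level $i$.

If $k+1$ given candidates all belong to $A_i(x)$, their values $W(x)$ differ pairwise by at most $e_i$. Once the label of the first is fixed, at most three labels are possible for each of the others. This has probability at most $(3/R)^k$. Summing over the subsets of candidates, we find that the conditional probability of $|A_i(x)|>k$ is at most

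$$2^{7k}(3/R)^k\le2^{-k}.$$

Let $\rho$ be the largest power of two not exceeding $\eta e_n/(128n)$, and set

$$k=\big\lceil\log\big(n(4/\rho+1)^n/\varepsilon\big)\big\rceil .$$

Both have the asserted size. Since $|A_0(x)|=1$, a union bound shows that, with probability at least $1-\varepsilon$,

$$|A_i(p')|\le k\quad\text{for all }i\text{ and all }p'\in\rho\mathbb Z^n\cap2X. \tag{12}$$

*Step 5: the algorithm.* We use [13, Thm. 4.3.13]: a convex function on $\mathbb R^n$ given by an oracle for approximate values can be weakly minimized in oracle polynomial time over a centered convex body given by a membership oracle. To apply it, extend $f$ to $\mathbb R^n$ by

$$\gamma\big(f(x/\gamma)+C\big)-C,\qquad \gamma=\max(1,\|x\|_\infty),\quad C=1+2\sqrt n .$$

The extension is convex because this perspective function is jointly convex and nondecreasing in $\gamma$. Hence (6) can be evaluated to polynomially many bits in oracle polynomial time. By strong convexity, the same holds for $y^*$ and $t^*$.

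For a leaf $g$, let $\ell_g(x)$ be $g^\top x$ plus a dyadic approximation of $W_g(0)$ with error at most $e_n/16$. We compute it by a fixed deterministic procedure, so $\ell_g$ depends only on $g$ and the seed. By (7) and (10), the function $\psi=\max_g\ell_g$ satisfies $|\psi-f|\le n\eta\le\varepsilon$ on $X$.

Now assume (12). Given $p$, round it to $p'\in\rho\mathbb Z^n\cap2X$ with $\|p-p'\|_\infty\le\rho$. Starting with the root, we compute sets $B_i$ with

$$\{u\in U_i:\ W_u(p')\ge M_i(p')-e_i/2\}\subset B_i\subset A_i(p'). \tag{13}$$

For each $u\in B_{i-1}$, approximate $t^*(u,p')$ to within $h_i$. Collect the at most nine children whose last component is within $4h_i$ of this approximation. By (11) and (13), the collected nodes include all of $A_i(p')$. Estimate their values $W(p')$ to within $e_i/16$, and keep those whose estimate is within $3e_i/4$ of the largest estimate. The resulting set $B_i$ satisfies (13). By (12), only $O(nk)$ problems of type (6) are solved in total.

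Finally, let $\|x-p\|_\infty\le\rho$. Every leaf satisfies $|g^\top(x-p')|\le8n\rho/\eta\le e_n/16$, and hence $|\ell_g(x)-W_g(p')|\le e_n/8$. For $g\notin B_n$, (13) gives

$$\ell_g(x)<M_n(p')-3e_n/8\le\psi(x)-e_n/4 .$$

So the list $B_n$ contains all pieces that are active at $x$. ∎

## 4. Construction of the abs-linear form

We would like a program that rounds $x$, runs the listing algorithm, and returns the maximum of the listed pieces. Rounding, however, introduces concave kinks. The sign condition requires that these have no influence on the output whenever they are active.

We therefore use several shifted grids, as in Ostrand's covers [16], and glue the local models by a maximum. Gluing by maxima is a familiar device in convex approximation; see [2]. Digit extraction and the simulation of Boolean gates are also standard [17]. What has to be arranged is that every local model falls strictly below the maximum before its rounding becomes unreliable.

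**Programs with max gates.** We build the form from affine operations and gates

$$\max(u,v)=\tfrac12\big(u+v+|u-v|\big),$$

each with the switching variable $u-v$. A gate is *tied* if $u=v$. A program of polynomial size with dyadic constants of polynomial length yields a form (1) of polynomial encoding length.

A definite signature $\sigma$ selects one argument at each gate and so makes the program affine. The *adjoint* of an intermediate value is the derivative of the output of this affine program with respect to that value. By (3), $\lambda_j(\sigma)$ is half the adjoint of the output of gate $j$. Thus the sign condition says that tied gates have nonnegative adjoints for all compatible selections, including those at infinity.

**PROPOSITION 4.1.** *Let $\psi$ be given by Theorem 3.1 for a successful seed, and let the listing algorithm be implemented by a Boolean circuit of size $T'$. Let $\kappa\le1$ be a power of two. One can compute in polynomial time a form with $O(nT')+\mathrm{poly}(n,\log(1/\varepsilon),\log(1/\kappa))$ switching variables that satisfies the sign condition and differs from $\psi$ by at most $\kappa n$ on $X$.*

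*Proof.* Let $N$ be the least power of two exceeding $n$, and put $\theta=1/(8N)$. For $\nu=0,\dots,N-1$ define

$$G_\nu=\rho\Big(\mathbb Z^n+\frac\nu N\mathbf 1\Big),\qquad d_\nu(x)=\frac1\rho\operatorname{dist}_\infty(x,G_\nu).$$

The numbers $\rho(\mathbb Z+\frac12+\nu/N)$, taken over all $\nu$, are spaced $8\theta\rho$ apart. Hence each component of $x$ is closer than $4\theta\rho$ to these numbers for at most one $\nu$. Since $N>n$,

$$\text{every }x\text{ satisfies }d_\nu(x)\le\tfrac12-4\theta\text{ for some }\nu. \tag{14}$$

*The gluing term.* Let $Y=\rho\theta\mathbb Z^n$, which contains all $G_\nu$. For $p\in G_\nu$ let $Y_p=\{y\in Y:\|y-p\|_\infty\le\rho(\frac12-4\theta)\}$. Define

$$q_p(x)=\max_{y\in Y_p}\big(2y^\top x-\|y\|^2\big)=\|x\|^2-\operatorname{dist}(x,Y_p)^2,$$

and define $q$ in the same way with $Y$ in place of $Y_p$. Then $0\le q\le n$ on $X$, and $q_p\le q$ everywhere. Comparing distances component by component, we obtain

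$$\begin{aligned}q_p(x)&=q(x)&&\text{if }\|x-p\|_\infty\le\rho(\tfrac12-4\theta),\\ q_p(x)&<q(x)&&\text{if }\|x-p\|_\infty\ge\rho(\tfrac12-3\theta).\end{aligned} \tag{15}$$

Our form will equal $\Psi=\psi+\kappa q$ on $X$. Let $\psi_p$ be the maximum of the pieces listed at $p$. Because $Y_p$ is a product set, $\psi_p+\kappa q_p$ is a sum of $n+1$ maxima, each of at most $\max(k,8N)$ affine functions. A Boolean circuit computes their coefficients from $p$. We pad the lists to a fixed length by repetition.

*One module per grid.* Fix $\nu$ and let $x\in\frac32X$. The numbers

$$t_i=(x_i+2)/\rho-\nu/N+\tfrac12$$

lie in $[0,2^B]$, where $2^B=4/\rho$. Applying the folds $t\mapsto|t-2^l|$ for $l=B-1,\dots,0,-1$ to $t_i$ gives $\operatorname{dist}(t_i,\mathbb Z+\frac12)$. The maximum of these values over $i$ is $d_\nu(x)$. So $d_\nu$ is computed on $\frac32X$ by $O(nB)$ gates.

Independently of these gates, we build a function $E_\nu$ in four stages. Write $\operatorname{clip}(v)=\max(v,0)-\max(v-1,0)$. To describe the stages, assume that $d_\nu(x)\le\frac12-\theta$, so each $t_i$ has distance at least $\theta$ from $\mathbb Z$.

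1. For $l=B-1,\dots,0$, compute $\alpha=\operatorname{clip}(\frac12+(t-2^l)/\theta)$ and replace $t$ by $t-2^l\alpha$, starting from $t=t_i$. This produces the binary digits of $\lfloor t_i\rfloor$, which determine the nearest point $p\in G_\nu$. Note that $p\in2X$.
2. Run the Boolean circuit for the coefficients, using $\mathrm{NAND}(\alpha,\alpha')=\operatorname{clip}(\frac72-2\alpha-2\alpha')$.
3. Evaluate the affine functions at $x$. With coefficients in two's complement, this requires only fixed linear combinations of bits and of products $\alpha x_i=\max(x_i-3+6\alpha,0)-3\alpha$.
4. Form the $n+1$ maxima and add them.

In stages 1 and 2, every argument of clip is at most $-\frac12$ or at least $\frac32$. In stage 3, the first argument of each maximum has modulus at least one. Therefore,

$$\text{if }x\in\tfrac32X\text{ and }d_\nu(x)\le\tfrac12-\theta,\text{ then }E_\nu(x)=\psi(x)+\kappa q_p(x)\text{ and no gate of stages 1–3 is tied.} \tag{16}$$

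Elsewhere, $E_\nu$ is simply the piecewise linear function that this program computes. Choose a power of two $C$ of polynomial length that bounds $|\Psi|$ and all $|E_\nu|$ on $\frac32X$. The output of module $\nu$ is

$$S_\nu=E_\nu-\frac{3C}\theta\max\big(d_\nu-\tfrac12+2\theta,\,0\big).$$

Let $x\in\frac32X$. If $d_\nu(x)>\frac12-\theta$, then $S_\nu(x)\le-2C<\Psi(x)$. Otherwise (15) and (16) apply. In all cases $S_\nu(x)\le\Psi(x)$, and

$$d_\nu(x)\le\tfrac12-4\theta\ \Longrightarrow\ S_\nu(x)=\Psi(x)\ \Longrightarrow\ d_\nu(x)<\tfrac12-3\theta. \tag{17}$$

By (14), the function $S=\max_\nu S_\nu$ equals $\Psi$ on $\frac32X$.

*Extension to $\mathbb R^n$.* Choose a power of two $C'\ge C$ of polynomial length such that the program for $S$ satisfies $|S(x)|\le C'(1+\|x\|_\infty)$ on $\mathbb R^n$. Set

$$O(x)=9C'(\|x\|_\infty-1)-C,\qquad\varphi=\max(S,O),$$

where $\|x\|_\infty$ is computed as the maximum of the $\pm x_i$. On $X$ we have $O\le-C\le\Psi$, so $\varphi=\Psi$ there. For $\|x\|_\infty\ge\frac32$ we have $O>S$. The same strict inequality holds in the homogenized program at $(x,0)$ with $x\ne0$, where the two values are $9C'\|x\|_\infty$ and at most $C'\|x\|_\infty$.

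*The sign condition.* Call a gate *monotone* if it belongs to stage 4 of a module, to the maximum over $\nu$, or to $\|x\|_\infty$, or if it is the last gate. Such a gate reaches the output only through maxima and linear combinations with nonnegative weights. Its adjoint is therefore nonnegative for every signature.

Every other gate belongs to a single module $\nu$ and reaches the output only through $S_\nu$. Let $\sigma$ be compatible with $(x,x_0)\ne0$. By homogeneity we may take $x_0\in\{0,1\}$. If the adjoint of $S_\nu$ is zero, then so are the adjoints of all gates in the module.

Suppose instead that the adjoint of $S_\nu$ is nonzero. Then every gate between $S_\nu$ and the output selects $S_\nu$, and compatibility gives $S_\nu=S\ge O$. Hence $x_0=1$, $x\in\frac32X$, and $S_\nu(x)=\Psi(x)$. By (17), $d_\nu(x)<\frac12-3\theta$. By (16), no gate of stages 1–3 is tied. The penalty gate in $S_\nu$ is not tied either, and it selects the constant $0$. Consequently, all gates that compute $d_\nu$ have adjoint zero.

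In every case, each tied gate has a nonnegative adjoint. The size bound follows because there are $N\le2n$ modules. ∎

*Proof of Theorem 1.1.* Apply Theorem 3.1 with accuracy $\varepsilon/2$ and a random seed. The listing algorithm is needed only at points of the grids $G_\nu$, which have polynomial length. For a sufficiently large polynomial $\pi$, the given circuit can therefore answer all of its oracle queries. With the seed hardwired, the standard simulation of Turing machines by circuits yields a listing circuit of size $T\cdot\mathrm{poly}(n,\log(1/\varepsilon))$.

Apply Proposition 4.1 with the largest power of two $\kappa\le\varepsilon/(4n)$, and then Proposition 2.4 with $\tau=\varepsilon/4$. The three errors add up to at most $\varepsilon$, which gives (i). Proposition 2.4 gives (ii) and, together with Lemma 2.2, also (iii). After enlarging $\pi$, there are at most $\omega T$ switching variables. Only the choice of the seed can fail. ∎

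Note that the form constructed in this proof satisfies the sign condition.

## 5. Consequences for regularity, smoothing, and complexity

**Degenerate convex forms.** We first answer the question from the introduction.

**COROLLARY 5.1.** *Let a convex function be given by a rational abs-linear form of encoding length $\Lambda$, and let $r\ge1$ and $0<\varepsilon\le\frac12$. A randomized algorithm with running time polynomial in $\Lambda$, $\log r$, and $\log(1/\varepsilon)$ computes, with probability at least $1-\varepsilon$, a form that is $\varepsilon$-close to it on $rX$ and has properties* (ii) *and* (iii) *of Theorem 1.1.*

*Proof.* The given form can be evaluated in polynomial time. Its Lipschitz constant and its value at the origin are at most $2^{\mathrm{poly}(\Lambda)}$ in modulus. Scale argument and value by powers of two to normalize it, apply Theorem 1.1, and scale back. ∎

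Conversely, any form of polynomial encoding length can be evaluated by a polynomial-size circuit. So Theorem 1.1 gives a characterization for sequences of normalized convex functions $f_n$. Forms with (i)–(iii) and encoding length $\mathrm{poly}(n,\log(1/\varepsilon))$ exist if and only if $f_n$ can be evaluated to $\omega$ bits, on arguments of length $\omega$, by circuits of size $\mathrm{poly}(n,\omega)$.

**Subdifferential regularity.** The result extends to nonlinear piecewise smooth functions. Recall that regularity implies first-order convexity, i.e., convexity of the directional derivative; see [18, Thm. 3.11].

**COROLLARY 5.2.** *Let $F$ be a continuous selection of finitely many $C^2$ functions on a neighborhood of $X$, whose Hessians have norm at most $\gamma$ on $X$. Suppose that $F$ is first-order convex throughout the interior of $X$. Then $f=F+\frac\gamma2\|\cdot\|^2$ is convex on $X$.*

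*If $\varphi$ is an $\varepsilon$-approximation of $f$ obtained from Theorem 1.1 after scaling, then $\tilde F=\varphi-\frac\gamma2\|\cdot\|^2$ is regular everywhere and satisfies LIKQ everywhere. Moreover, let $x\in X$ have distance more than $\sqrt\varepsilon$ from the boundary, and let $g\in\partial\tilde F(x)$. Then there are $y$ and $g'\in\partial F(y)$ with*

$$\|y-x\|\le\sqrt\varepsilon,\qquad\|g'-g\|\le(2+\gamma)\sqrt\varepsilon .$$

*The same holds with $F$ and $\tilde F$ exchanged.*

*Proof.* Fix an interior point $x$ and a direction $v$. For small $t>0$, the value $F(x+tv)$ is attained by a selection function that has value $F(x)$ at $x$ and slope $F'(x;v)$ along $v$. Hence

$$F(x+tv)\ge F(x)+tF'(x;v)-\tfrac\gamma2t^2\|v\|^2 .$$

Since $F'(x;v)+F'(x;-v)\ge0$, the function $f$ satisfies (5) and is convex.

The function $\tilde F$ is regular as the sum of a convex and a smooth function, and it has the switching variables of $\varphi$. Finally, $g+\gamma x$ is a subgradient of $\varphi$ and thus a $2\varepsilon$-subgradient of $f$ at $x$. By the Brøndsted–Rockafellar theorem [8], it lies within $2\sqrt\varepsilon$ of a subgradient of $f$ at some $y$ with $\|y-x\|\le\sqrt\varepsilon$. Subtracting $\gamma y$ gives $g'$. The argument is symmetric in $f$ and $\varphi$. ∎

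In particular, every stationary point of $\tilde F$ away from the boundary is close to a nearly stationary point of $F$.

**Smoothing.** Replacing each absolute value by a smooth function can destroy the cancellations that make a program convex. The sign condition rules this out. Let $h$ be a convex $C^2$ function with $h(t)=|t|$ for $|t|\ge1$, and put $h_\mu(t)=\mu h(t/\mu)$.

**PROPOSITION 5.3.** *Let a rational form satisfy the sign condition, let $K$ be its constant from section 2, and let $0<\mu<1/(3K^2)$. Replacing every absolute value in (1) by $h_\mu$ gives a convex function $\varphi_\mu$ on $\mathbb R^n$.*

*Proof.* Let $\tilde z$ be the smoothed switching vector at $x$, and let $D=\operatorname{diag}(h_\mu'(\tilde z))$. Differentiating twice gives

$$\nabla^2\varphi_\mu(x)=\sum_j\lambda_j(D)\,h_\mu''(\tilde z_j)\,\nabla\tilde z_j\nabla\tilde z_j^\top,\qquad\lambda(D)^\top=b^\top(I-DL)^{-1}.$$

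Only indices $j$ with $|\tilde z_j|<\mu$ contribute. Since $\lambda(D)$ is affine in each diagonal entry of $D$, it is a convex combination of the vectors $\lambda(\sigma)$ with $\sigma_i=\operatorname{sgn}\tilde z_i$ whenever $|\tilde z_i|\ge\mu$.

For such a $\sigma$ we have $h_\mu(\tilde z)=\Sigma\tilde z+r$ with $\|r\|_\infty\le2\mu$. Hence $\tilde z=z^\sigma(x,1)+(I-L\Sigma)^{-1}Lr$. By (c), every contributing index satisfies $m(\sigma,j)\le(1+2K)\mu<1/K$. By (a), the pair $(\sigma,j)$ is critical, so $\lambda_j(\sigma)\ge0$. The Hessian is therefore positive semidefinite. ∎

The smoothing error is at most $2^{\mathrm{poly}}\mu$. Taking $h$ piecewise polynomial, we obtain for every $f$ in Theorem 1.1 convex approximations of any fixed order of differentiability. They can be evaluated exactly at rational points in time polynomial in $\omega T$ and the length of the argument.

**Comparison with linear programs.** By [18, Thm. 3.13], a convex form whose switches are all active at one LIKQ point satisfies

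$$\lambda(\sigma)\ge0\quad\text{for all }\sigma\in\{-1,1\}^s. \tag{18}$$

Every ReLU ICNN satisfies (18) as well, because all adjoints of its gates are nonnegative. One might expect that stably convex forms satisfying LIKQ everywhere are not much more general. They are exponentially more general.

**COROLLARY 5.4.** *Let $m$ be even, $n=\binom m2$, and $\varepsilon=m^{-2}$. Let $f(x)$ be the maximum weight of a matching in the complete graph on $m$ vertices with edge weights $x$. Then $f$ has an $\varepsilon$-approximation on $X$ with properties* (ii) *and* (iii) *whose encoding length is polynomial in $m$. In contrast, every $\varepsilon$-approximation on $X$ that satisfies* (18) *has $2^{\Omega(m)}$ switching variables.*

*Proof.* Since $f$ is computable in polynomial time [9], the first assertion follows from Theorem 1.1 after scaling.

Under (18), identity (3) with a compatible $\sigma$ shows that

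$$\varphi(x)=\min\{d+a^\top x+b^\top y:\ y\ge\pm(c+Zx+Ly)\}.$$

By linear programming duality, the set

$$Q=\{g\ge0:\ g^\top x\le\varphi(x)+\varepsilon\ \text{ for all }x\in X\}$$

is therefore a projection of a polyhedron with $O(s+n)$ inequalities.

The function $f$ is the support function of the matching polytope $P$. If $|\varphi-f|\le\varepsilon$ on $X$, then $P\subset Q$, and every $g\in Q$ has $\ell_1$-distance at most $2\varepsilon$ from $P$. Since $P$ is down-closed in the nonnegative orthant and contains the unit vectors, $Q\subset(1+2\varepsilon)P$.

Braun and Pokutta [7] proved that, for fixed $0<\alpha<1$, every polyhedron between $P$ and $(1+\alpha/m)P$ has extension complexity $2^{\Omega(m)}$. For $m\ge4$ this applies to $Q$ with $\alpha=\frac12$. ∎

## 6. Summary and outlook

Perturbing a given abs-linear form may be unable to provide both LIKQ and convexity. We showed that rebuilding the form provides both, at a cost polynomial in the dimension, the number of accurate bits, and the cost of evaluating the function. The convexity of the new form survives small changes of all coefficients and smoothing of its kinks. For approximation on a box, stably convex forms with LIKQ are thus as succinct, up to polynomials, as Boolean circuits for convex functions.

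Several questions remain open. The polynomial overhead is large, and we do not propose the construction as a practical preprocessing step. We do not know whether the random seed can be dispensed with, or whether its success can be verified efficiently. The construction uses values of $f$ with many more than $\log(1/\varepsilon)$ bits, and it would be interesting to know whether accuracy $(\varepsilon/n)^{O(1)}$ suffices for the same size bound. Finally, for convex abs-linear functions one may ask for a uniform error bound on all of $\mathbb R^n$ instead of on a box.

## REFERENCES

[1] B. Amos, L. Xu, and J. Z. Kolter, *Input convex neural networks*, in Proceedings of the 34th International Conference on Machine Learning, 2017, pp. 146–155.

[2] D. Azagra, *Global and fine approximation of convex functions*, Proc. Lond. Math. Soc., 107 (2013), pp. 799–824.

[3] L. Baumgärtner, F. Bethke, G. Shyshkanova, and A. Walther, *How Stringent Is the Linear Independence Kink Qualification in Abs-Smooth Optimization?*, preprint, arXiv:2412.09175, 2024.

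[4] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[5] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[6] A. E. Black, C. Hertrich, S. Kober, and G. Loho, *Two Linear Programs Are Better than One*, preprint, arXiv:2610.15909, 2026.

[7] G. Braun and S. Pokutta, *The matching polytope does not admit fully-polynomial size relaxation schemes*, in Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms, 2015, pp. 837–846.

[8] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

[9] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards Sect. B, 69 (1965), pp. 125–130.

[10] A. Gagneux, M. Massias, E. Soubies, and R. Gribonval, *Convexity in ReLU Neural Networks: Beyond ICNNs?*, preprint, arXiv:2501.03017, 2025.

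[11] A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel, *Solving piecewise linear systems in abs-normal form*, Linear Algebra Appl., 471 (2015), pp. 500–530.

[12] A. Griewank and A. Walther, *First- and second-order optimality conditions for piecewise smooth objective functions*, Optim. Methods Softw., 31 (2016), pp. 904–930.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] C. Hertrich and G. Loho, *Neural Networks and (Virtual) Extended Formulations*, preprint, arXiv:2411.03006, 2024.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[16] P. A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc., 71 (1965), pp. 619–622.

[17] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir, *Size and depth separation in approximating benign functions with neural networks*, in Proceedings of the 34th Conference on Learning Theory, 2021.

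[18] A. Walther and A. Griewank, *Characterizing and testing subdifferential regularity in piecewise smooth optimization*, SIAM J. Optim., 29 (2019), pp. 1473–1501.

[19] M. N. Wegman and J. L. Carter, *New hash functions and their use in authentication and set equality*, J. Comput. System Sci., 22 (1981), pp. 265–279.

[20] *Virtual Extended Formulations from Efficient Optimization*, preprint, arXiv:2612.21167, 2026.
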